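\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{How Many Scattering Layers?\\The Highest Harmonic Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To explain why a scattering network exhausts a periodic sound in few layers, we revisit a theorem of Lostanlen, Cohen-Hadria, and Bello: with Shannon wavelets and a squared modulus, a Fourier series spanning $M$ octaves has no nonzero scattering coefficient beyond order $M$.
First, we derive this theorem from a single inequality: two frequencies in the same subband differ by less than half of the higher one.
The proof involves no decomposition of the input, no norm estimate, and no prior result on scattering.
Secondly, we deduce that order $m$ can only be reached from a harmonic of rank at least $2^m-1$, and show that this threshold is exact.
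Thirdly, we check how the statement depends on the treatment of band edges.
\end{abstract}

\section{Introduction}
When two partials of a sound enter the same band-pass filter, the power of the output oscillates at the difference between their frequencies.
A scattering network \cite{mallat2012} passes this ``difference tone'' on to another filter, where it may interfere with other difference tones, and so forth.
It is natural to ask after how many layers the process comes to an end.

For signals of finite energy, earlier publications have answered in terms of a rate of decay \cite{waldspurger2016,wiatowski2018}.
For periodic signals, Lostanlen, Cohen-Hadria, and Bello have given an exact cutoff \cite[Theorem V.1]{lostanlen2020}: in a network of complex Shannon wavelets and squared moduli, the depth of a signal is at most its number of octaves.
Their proof, the only one that we know of, detaches the top octave from the input, scatters the two pieces separately, and reassembles them by a norm inequality.

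This article gives a shorter proof, which leaves the input in one piece.
We fix a path in the network and follow one number along it, namely, the highest frequency present.
Every layer more than halves this number.
Once it is below the fundamental, only a constant remains, and the next wavelet removes that constant.

\section{Shannon-based scattering of Fourier series}
\label{sec:setting}
We adopt the setting of \cite{lostanlen2020}.
The complex Shannon wavelet is
\begin{equation}
\bm{\psi}(t)
= \frac{\exp(2\mathrm{i}t)-\exp(\mathrm{i}t)}{2\pi\mathrm{i}t}
= \frac{1}{2\pi}\int_1^2 \exp(\mathrm{i}\omega t)\;\mathrm{d}\omega.
\end{equation}
For $\lambda>0$, its dilate $\bm{\psi}_\lambda(t)=\lambda\bm{\psi}(\lambda t)$ is thus the ideal filter with passband $(\lambda,2\lambda]$.
It acts on a finite Fourier series $\bm{x}(t)=\sum_n c_n\exp(\mathrm{i}nf_1t)$, where $f_1>0$, by selecting terms:
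\begin{equation}
(\bm{x}\ast\bm{\psi}_\lambda)(t)
= \sum_{\lambda<nf_1\leq 2\lambda} c_n\exp(\mathrm{i}nf_1t).
\label{eq:filter}
\end{equation}
We call the integer $n$ the \emph{rank} of the corresponding harmonic.
The passband excludes its lower edge and includes its upper edge, as in \cite[Appendix]{lostanlen2020}.
Section \ref{sec:edges} covers the other conventions.

Scattering coefficients are defined by $\mathbf{U}_0\bm{y}=\bm{y}$ and
\begin{multline}
\mathbf{U}_m\bm{y}(t,\lambda_1\ldots\lambda_m) = \\
\big\vert \mathbf{U}_{m-1}\bm{y}(\cdot,\lambda_1\ldots\lambda_{m-1})\ast\bm{\psi}_{\lambda_m}\big\vert^2(t).
\end{multline}
We allow the path $(\lambda_1\ldots\lambda_m)$ to be any sequence of positive numbers.
This includes the decreasing paths of \cite{lostanlen2020}, on any grid.

Lastly, given an integer $M\geq1$, a smooth periodic signal of fundamental frequency $f_1$ has a \emph{bandwidth of $M$ octaves} if it is of the form
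\begin{equation}
\bm{y}(t)=\sum_{\vert n\vert\leq 2^M} c_n\exp(\mathrm{i}nf_1t),
\qquad c_n\in\mathbb{C}.
\label{eq:bandwidth}
\end{equation}
Both $\vert n\vert<2^M$ and $\vert n\vert\leq 2^M$ appear in \cite[Appendix]{lostanlen2020}.
We take the latter, which admits more signals.
In either case, octaves are counted from $f_1$.

\section{Difference tones along a scattering path}
The squared modulus replaces the frequencies in a subband by their pairwise differences.
In $(\lambda,2\lambda]$, the lower of two frequencies always exceeds half of the higher one, so their difference is less than half of the higher one.
The Appendix derives the theorem of \cite{lostanlen2020} from this remark alone.

\begin{thm}
\label{thm:depth}
Consider a periodic signal $\bm{y}\in\mathcal{C}^\infty(\mathbb{R})$ with fundamental frequency $f_1$ and a bandwidth of $M$ octaves.
For every $m>M$, its complex Shannon scattering coefficients $\mathbf{U}_m\bm{y}$ vanish at all times and on all paths.
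\end{thm}

The ingredients of our proof have precedents.
The picture of energy descending by one octave per layer appears in \cite[Section 2.2]{waldspurger2016}, as an informal account of a result in \cite{mallat2012}.
Similarly, \cite{wiatowski2017} follows effective spectral supports from layer to layer.
Both discussions are heuristic, because they concern the modulus, which does not preserve bandlimitedness.
The squared modulus was proposed in \cite{balestriero2017}, which computes it as the autocorrelation of a compactly supported spectrum.
Closest of all, \cite[Appendix]{lostanlen2020} expands the scalogram of the top octave into difference tones and observes that they span one octave fewer.

Our contribution is to bound each difference tone by the higher of its two parent frequencies, rather than by the width of the top octave.
This bound is the same for all subbands, which dispenses with three steps of \cite{lostanlen2020}:
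\begin{enumerate}
\item the decomposition of $\bm{y}$ into low-pass and high-pass terms, each with its own appeal to an induction hypothesis;
\item the comparison, in magnitude and in bandwidth, between the scalogram in an arbitrary subband and the scalogram in the top octave;
\item the recombination of the two terms by subadditivity of $\Vert\mathbf{U}_m(\cdot)\Vert$, for which \cite{lostanlen2020} invokes nonexpansiveness \cite[Prop.~2.5]{mallat2012}.
\end{enumerate}

Removing the last step also removes a difficulty, because $\Vert\mathbf{U}_m(\cdot)\Vert$ is not subadditive in general.
For example, $\mathbf{U}_2$ vanishes on both $\cos(5t)$ and $\cos(6t)$, whereas their sum $\bm{y}$ satisfies
\begin{equation}
\mathbf{U}_1\bm{y}(t,4)=\frac{1+\cos t}{2},
\qquad
\mathbf{U}_2\bm{y}\big(t,4,\tfrac34\big)=\frac{1}{16}.
\end{equation}
The same example shows why octaves must be counted from the fundamental (here, $f_1=1$) and not from the lowest partial that is present.

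\section{Application to harmonic combs}
The authors of \cite{lostanlen2020} illustrate their theorem numerically on the signals
\begin{equation}
\bm{y}_N(t)=\sum_{n=1}^N a\cos(nf_1t+\varphi),\qquad a>0.
\end{equation}
Our method determines the depth of these signals exactly.
The next statement, also proven in the Appendix, is a complement to Theorem \ref{thm:depth} and plays no part in its proof.

\begin{prop}
\label{prop:sharp}
Let $m\geq1$.
If all ranks in $\bm{y}$ satisfy $\vert n\vert\leq 2^m-2$, then $\mathbf{U}_m\bm{y}=0$.
On the other hand, if $N\geq 2^m-1$, then $\mathbf{U}_m\bm{y}_N$ is nonzero on the decreasing path $\lambda_j=(2^{m-j}-\frac14)f_1$, $1\leq j\leq m$.
\end{prop}

Hence, when all scales are available, the deepest nonzero layer for $\bm{y}_N$ has order $\lfloor\log_2(N+1)\rfloor$.
Taking $N=2^M-1$ shows that the condition $m>M$ in Theorem \ref{thm:depth} cannot be relaxed to $m\geq M$.

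\section{Beyond half-open subbands:\\ the role of band edges}
\label{sec:edges}
Since $\bm{\psi}_\lambda$ is not integrable, its response to a sine wave of frequency exactly $\lambda$ or $2\lambda$ is a matter of convention.
For instance, reading the convolution as a symmetric improper integral gives a gain of $\frac12$ at both edges.

If the bandwidth condition is read as $\vert n\vert<2^M$, then Theorem \ref{thm:depth} holds whatever these gains are.
Indeed, gains only multiply the terms of Equation \ref{eq:heterodyne} by constants.
If all ranks in the input of a layer satisfy $\vert n\vert<B$, and the passband is closed, then Equation \ref{eq:halving} becomes
\begin{equation}
\vert n-k\vert\leq\tfrac12\max(n,k)<\tfrac12B,
\end{equation}
and the rest of the proof is unchanged.
For the same reason, this version of the theorem holds for any wavelet whose frequency response vanishes outside $[1,2]$.

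However, one cannot admit both edges together with the rank $2^M$.
With $M=1$, gains of $\frac12$, and $\bm{y}(t)=\cos t+\cos(2t)$, we find $\mathbf{U}_1\bm{y}(t,1)=\frac18(1+\cos t)$ and therefore $\mathbf{U}_2\bm{y}(t,1,\frac34)\neq0$.

\section{Conclusion}
We have proven the depth bound of \cite{lostanlen2020} by following the highest harmonic along one scattering path at a time.
Subbands of one octave halve this harmonic at every layer, and periodicity leaves no frequency between zero and the fundamental.
The same reasoning has identified $2^m-1$ as the smallest top rank from which a periodic signal can reach order $m$.

\section*{Appendix: proof of Theorem \ref{thm:depth}}
\begin{proof}
Let $\bm{x}(t)=\sum_{\vert n\vert\leq B}c_n\exp(\mathrm{i}nf_1t)$ and $\lambda>0$.
By Equation \ref{eq:filter},
\begin{equation}
\vert\bm{x}\ast\bm{\psi}_\lambda\vert^2(t)
=\sum_{n,k}c_nc_k^{\ast}\exp\big(\mathrm{i}(n-k)f_1t\big),
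\label{eq:heterodyne}
\end{equation}
where the sum runs over the ranks $n,k\leq B$ such that $nf_1$ and $kf_1$ lie in $(\lambda,2\lambda]$.
The smaller of two such ranks exceeds half of the larger, so
\begin{equation}
\vert n-k\vert<\tfrac12\max(n,k)\leq\tfrac12B.
\label{eq:halving}
\end{equation}
Thus, every layer turns a Fourier series with ranks in $[-B,B]$ into one with ranks in $(-B/2,B/2)$.
Starting from $B=2^M$, we find that on every path, the ranks of $\mathbf{U}_M\bm{y}$ are integers in $(-1,1)$.
In other words, $\mathbf{U}_M\bm{y}$ is constant in time.
No passband contains the frequency zero, so $\mathbf{U}_m\bm{y}=0$ for all $m>M$.
\end{proof}

\section*{Appendix: proof of Proposition \ref{prop:sharp}}
\begin{proof}
If $B=2^{j+1}-2$ with $j\geq1$, then Equation \ref{eq:halving} gives $\vert n-k\vert\leq 2^j-2$, since ranks are integers.
Starting from $B=2^m-2$, we reach $B=0$ after $m-1$ layers.
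Hence $\mathbf{U}_{m-1}\bm{y}$ is constant in time and $\mathbf{U}_m\bm{y}=0$.

For the second claim, write $\bm{x}_j$ for $\mathbf{U}_j\bm{y}_N$ on the given path.
Fix $1\leq j\leq m$ and set $K=2^{m-j}$.
The wavelet $\bm{\psi}_{\lambda_j}$ selects exactly the ranks $K,\ldots,2K-1$.
Suppose that the coefficients of $\bm{x}_{j-1}$ at ranks $1,\ldots,2K-1$ are nonzero and share the same phase.
This holds for $j=1$, where they all equal $\frac{a}{2}\exp(\mathrm{i}\varphi)$.
Then every product $c_nc_k^\ast$ in Equation \ref{eq:heterodyne} is positive, so $\bm{x}_j$ has positive coefficients at ranks $0,\ldots,K-1$.
For $j<m$, this yields the supposition at step $j+1$.
For $j=m$, it shows that $\bm{x}_m$ has a positive mean.
\end{proof}

\end{document}
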